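# On Globally Convergent Stationary Methods for Strongly Convex Functions with Clustered Hessian Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Arjevani, Shalev-Shwartz and Shamir showed that a stationary gradient method with memory $p$ needs order $\sqrt[p]{\kappa}$ iterations per digit of accuracy, and that a spectral gap lets such a method beat $\sqrt\kappa$ on quadratics. Beyond quadratics their guarantee is only local. We prove global guarantees, in every dimension, for all $C^2$ functions whose Hessian spectrum lies everywhere in a known union of positive intervals, each with endpoint ratio at least 2. The eigenspaces may vary from point to point.

For two intervals of bounded endpoint ratio, the best global rate with memory $p\le\ln\kappa$ is $1-\Theta(p^{-2}\kappa^{-1/p})$. For a fixed number of intervals with endpoint ratios $\kappa_j$ and gap ratios $\gamma_j$, the best global rate over all memories is $1-\Theta\big(\prod_j\kappa_j^{-1/2}\prod_j\ln^{-2}(e\gamma_j)\big)$. Both orders are optimal among stationary methods with scalar coefficients, even on quadratics. The proofs rest on a dimension-free inequality for the sublevel sets of a convex function with a spectral gap and of its conjugate.

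**Keywords:** smooth and strongly convex optimization, stationary methods, spectral gaps, global convergence

## 1. Introduction

Consider minimizing an $L$-smooth, $\mu$-strongly convex function on $\mathbb R^d$, and let $\kappa=L/\mu$. The simplest solvers repeat one linear rule, which combines the last $p$ points and their gradients with constant coefficients. Gradient descent, the Heavy Ball method and Accelerated Gradient Descent (AGD) all have this form.

Arjevani, Shalev-Shwartz and Shamir (2016) study these methods within their class of $p$-SCLI algorithms. They prove a lower bound of order $\sqrt[p]{\kappa}\ln(1/\epsilon)$, and match it for general $p$ with a scheme that needs a spectral decomposition of the Hessian. They also give a cheap three-step method that beats AGD on quadratics with two narrow eigenvalue clusters. On other functions their general guarantee requires a start near the minimizer. They close by asking what lies behind the global convergence of methods such as AGD.

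When eigenvalues may lie anywhere in $[\mu,L]$, memory beyond two cannot improve on $\sqrt\kappa$ (Arjevani and Shamir, 2016; Ugrinovskii et al., 2023). This leaves the following question.

*Can a method with constant coefficients use additional memory to exploit a spectral gap globally, on functions that are not quadratic?*

There are reasons for doubt. Good behavior on quadratics need not survive globally, as the Heavy Ball method shows (Lessard et al., 2016; Goujaud et al., 2025). The standard global certificates, based on the multipliers of Zames and Falb (1968), use only the bounds $\mu$ and $L$. They therefore cover eigenvalues inside the gap as well, and cannot certify anything faster than $\sqrt\kappa$.

Other work on clustered spectra changes the coefficients over time. Oymak (2021) and Goujaud et al. (2022) use cyclic step sizes. The closest global result is due to Kelner et al. (2022). They minimize a sum of $k$ functions, acting on fixed but unknown orthogonal subspaces, with $O(\prod_j\sqrt{\kappa_j}\,\ln^{k-1}\!\kappa\,\ln(1/\epsilon))$ gradients, using a recursive schedule.

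We answer the question affirmatively, with no assumption on the eigenspaces. Our contributions, in the order they are proved, are the following.

- We show that a spectral gap prevents a sublevel set of a convex function and a suitably scaled sublevel set of its conjugate from sharing a long chord. This replaces the eigenspace decomposition that is available for quadratics.
- We derive a criterion on the polynomials of a method that certifies global convergence and takes gaps into account.
- We sharpen the $\sqrt[p]{\kappa}$ lower bound for clustered spectra, using classical function theory.
- For two clusters of bounded relative width, we attain this bound globally for every $p$, up to a constant independent of $p$. Each iteration costs one gradient and $O(pd)$ arithmetic operations.
- For any fixed number of clusters, however wide, we attain the optimal stationary rate globally, up to a constant.

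### 1.1 Notation

Norms of vectors are Euclidean, and $h^*$ is the convex conjugate of $h$. The letters $c,C$ denote positive constants that may change between occurrences. Unless stated otherwise they depend only on the number $k$ of clusters, as do the constants in $\lesssim$ and $\asymp$.

A *filter* is a series $\psi(z)=\sum_{i\ge0}\psi_iz^{-i}$ with real coefficients. It acts on sequences by $(\psi u)^n=\sum_i\psi_iu^{n-i}$. We write
$$\|\psi\|_\eta=\sum_i|\psi_i|(1-\eta)^{-i}.$$
This norm is submultiplicative, increases with $\eta$, and bounds $|\psi|$ on $|z|\ge1-\eta$. Logarithms, arguments and powers of filters use the branch that is real at $z=\infty$.

## 2. Framework

### 2.1 Definitions

Fix a set consisting of $k$ *bands*,
$$\Sigma=\bigcup_{j=1}^k[\mu_j,L_j]\subset(0,\infty),\qquad \kappa_j=\frac{L_j}{\mu_j}\ge2,\qquad \gamma_j=\frac{\mu_{j+1}}{L_j}>1,$$
and put $\mu=\mu_1$, $L=L_k$. Let $\mathcal F(\Sigma)$ be the class of $C^2$ functions $f:\mathbb R^d\to\mathbb R$, for any $d$, such that the spectrum of $\nabla^2f(x)$ lies in $\Sigma$ for every $x$.

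For example, suppose $H\preceq\nabla^2f(x)\preceq2H$ for an unknown matrix $H$ with spectrum in $\bigcup_j[\mu_j,L_j/2]$. Then $f\in\mathcal F(\Sigma)$ by the Courant–Fischer theorem, although its Hessians need not commute.

A *stationary method with memory $p$* is a recursion
$$x^{n+p}=\sum_{i=0}^{p-1}\big(b_ix^{n+i}+a_i\nabla f(x^{n+i})\big),\qquad\sum_ib_i=1,\tag{1}$$
with real constants $a_i,b_i$. This is the first-order extension of a $p$-SCLI with linear coefficient matrices.

The method *has rate* $\rho\in(0,1)$ on a class of functions if there is a prefactor $C_*$ such that
$$\|x^n-x^*\|\le C_*\rho^n\max_{i<p}\|x^i-x^*\|$$
for every function in the class, every initialization and every $n$. Here $x^*$ is the minimizer. The prefactor may not depend on the function or on the dimension.

### 2.2 Main Results

For an integer $p\ge1$, set
$$q_j=\min\{p,\lceil\ln\gamma_j\rceil\},\qquad T_p(\Sigma)=\prod_{j=1}^k\sqrt{\kappa_j}\ \prod_{j=1}^{k-1}q_j^2\,\gamma_j^{1/q_j}.$$

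**Theorem 1 (Lower bound).** If a stationary method with memory $p$ has rate $\rho$ on the quadratics $\lambda x^2/2$, $\lambda\in\Sigma$, then $1-\rho\le C/T_p(\Sigma)$.

**Theorem 2 (Two bands).** Let $k=2$. For every $p$, some stationary method with memory at most $p$ has rate
$$1-\frac{c}{\kappa_1\kappa_2\,q_1^2\,\gamma_1^{1/q_1}}$$
on $\mathcal F(\Sigma)$.

**Theorem 3 (Any number of bands).** For every $k$ and $p$, some stationary method with memory at most $2k+\sum_jq_j$ has rate $1-c/T_p(\Sigma)$ on $\mathcal F(\Sigma)$.

When $\kappa_1,\kappa_2$ are bounded, Theorems 1 and 2 determine what each amount of memory achieves. The optimal value of $1/(1-\rho)$ has order $p^2\kappa^{1/p}$ for $p\le\ln\kappa$, and order $\ln^2\kappa$ for larger $p$.

A method with memory $p$ also has every larger memory. Taking $p$ large in Theorems 1 and 3 therefore shows that, over all stationary methods,
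$$\inf\frac1{1-\rho}\asymp\prod_{j=1}^k\sqrt{\kappa_j}\ \prod_{j=1}^{k-1}\ln^2(e\gamma_j),$$
both on quadratics and on all of $\mathcal F(\Sigma)$. Memory $3k+\ln\kappa$ suffices. For $k=1$ this is the order attained by AGD.

### 2.3 Specifying a Method by Two Polynomials

Following Arjevani et al. (2016), we prescribe the characteristic polynomial at two extreme curvatures. Let $N,D$ be monic real polynomials of degree $p$ with $N(1)/D(1)=\mu/(4L)$. Put
$$Z=2L\,N/D,\qquad\text{so that}\qquad Z(1)=\mu/2,\quad Z(\infty)=2L.$$
With $S$ the forward shift, *the method of $Z$* is
$$\big(2L\,N-\tfrac\mu2D\big)(S)\,x+(D-N)(S)\,\nabla f(x)=0.$$
After division by $2L-\mu/2$, this has the form (1).

For the analysis, we use the standard change of variables
$$u=x-x^*-\tfrac1{2L}\nabla f(x),\qquad v=\nabla f(x)-\tfrac\mu2(x-x^*).$$
The recursion becomes
$$2L\,N(S)u+D(S)v=0.\tag{2}$$

The map $x\mapsto u$ has a symmetric Jacobian with spectrum in $[1/2,1]$. Hence it is a diffeomorphism, and $\|u\|\le\|x-x^*\|\le2\|u\|$. The Jacobian of $u\mapsto v$ is also symmetric. Each eigenvalue $\lambda$ of $\nabla^2f$ gives it the eigenvalue
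$$\frac{\lambda-\mu/2}{1-\lambda/(2L)}\in[\lambda/2,2\lambda].$$
Thus $v=\nabla h(u)$ for a smooth, $(\mu/2)$-strongly convex $C^2$ function $h$ with minimum $h(0)=0$. The Hessians of $h$ have no eigenvalues in the intervals
$$(m_j,\ell_j)=(2L_j,\ \mu_{j+1}/2),\qquad j<k.$$

## 3. Deriving Global Rates

In Sections 3.1 and 3.2, $h$ is a smooth, $\mu_0$-strongly convex $C^2$ function on $\mathbb R^d$ whose Hessians have no eigenvalues in $(m,\ell)$, where $0<m<\ell$. We put $t=\sqrt{m\ell}$. A pair $(u,\nabla h(u))$ is called a *graph point*.

### 3.1 Case Study: Quadratic Functions

Suppose $h(u)=\frac12u^\top Hu$. Every eigenvalue satisfies $\lambda+m\ell/\lambda\ge m+\ell$, so
$$\ell\|Y\|^2\le2h(Y)+2h^*(tY).$$
Therefore $Y$ must be short if it is a combination of points $u^n$ and $tY$ is a combination of their gradients $v^n$. Recursion (2) supplies vectors of exactly this kind. We now prove a version of this fact that does not require a common eigenbasis.

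### 3.2 The General Case

**Lemma 4.** The difference $(\Delta u,\Delta v)$ of any two graph points satisfies
$$0\le(m+\ell)\langle\Delta u,\Delta v\rangle\le\|\Delta v\|^2+m\ell\|\Delta u\|^2.$$

*Proof.* The left inequality is convexity. For the right one, we use the theorem of Hadamard (1906): a $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose Jacobians have uniformly bounded inverses is a diffeomorphism. Apply it to $\nabla h-\frac{m+\ell}2\,\mathrm{id}$. The inverse map is $\frac2{\ell-m}$-Lipschitz, so
$$\big\|\Delta v-\tfrac{m+\ell}2\Delta u\big\|\ge\tfrac{\ell-m}2\|\Delta u\|.$$
Squaring gives the claim. ∎

The next lemma is the main geometric step. It is proved in Appendix A.1. From now on, $C_0=10^8$.

**Lemma 5 (No long common chord).** Suppose $\ell\ge C_0m$ and $h$ has minimum $h(0)=0$. If
$$h(X),\quad h(X+Y),\quad h^*(V),\quad h^*(V+tY)$$
are all at most $E$, then $\ell\|Y\|^2\le C_0E$.

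The bound does not depend on the dimension or on the extreme eigenvalues. This is what allows us to treat each gap separately.

**Corollary 6.** Suppose $\ell\ge C_0m$. Let $(\bar u,\bar v)$ and $(u_i,v_i)$, $i\ge0$, belong to a finite set of graph points. Let $\psi_i,\varphi_i$ be absolutely summable real sequences, and put
$$w_i=|\psi_i|+|\varphi_i|,\qquad Y=\sum_i\psi_i(u_i-\bar u),\qquad e=tY+\sum_i\varphi_i(v_i-\bar v).$$
Then
$$\ell\|Y\|^2\le C_0\Big(1+\sum_iw_i\Big)\Big(\sum_iw_i\langle u_i-\bar u,v_i-\bar v\rangle+\frac{\|e\|^2}{\mu_0}\Big).$$

*Proof.* Translate $h$ and subtract an affine function, so that $\bar u=\bar v=0$ and $h(0)=0$. Then $h,h^*\ge0$ and $h^*(0)=0$. Also $h(u_i)+h^*(v_i)=\langle u_i,v_i\rangle$ and $h^*(e)\le\|e\|^2/\mu_0$.

Let $\Omega=1+\sum_iw_i$. Splitting the coefficients by sign gives
$$\frac Y\Omega=\frac{\sum\psi_i^+u_i}\Omega-\frac{\sum\psi_i^-u_i}\Omega,\qquad
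\frac{tY}\Omega=\frac{e+\sum\varphi_i^-v_i}\Omega-\frac{\sum\varphi_i^+v_i}\Omega.$$
Each of the four terms is a convex combination, with the remaining weight placed at the origin. Lemma 5 therefore applies to $Y/\Omega$, with $E=\big(\sum_iw_i\langle u_i,v_i\rangle+\|e\|^2/\mu_0\big)/\Omega$. ∎

### 3.3 A Criterion for Global Convergence

Assume that $\ell_j\ge C_0m_j$ for all $j<k$, and that all roots of $N$ and $D$ lie in $|z|<\rho^2$. A *certificate* consists of:

- a filter $M=1-\sum_{i\ge1}M_iz^{-i}$ with $M_i\ge0$ and $M(\rho^2)>0$;
- a number $\varepsilon\in\{0,1\}$;
- for each $j<k$, a weight $\theta_j\ge0$ and a filter $\psi_j$ with $\varepsilon\psi_j(1)=0$.

These filters must be analytic on $|z|\ge\rho^2$. Define
$$\varphi_j=\frac{\sqrt{m_j\ell_j}\,\psi_j}{Z},\qquad w_{j,i}=|\psi_{j,i}|+|\varphi_{j,i}|,$$
$$\Lambda_j=C_0\Big(1+\sum_iw_{j,i}\Big),\qquad R_j(z)=\sum_iw_{j,i}\,|z^{-i}-\varepsilon|^2.$$

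**Theorem 7.** Suppose that both of the following hold at every point of the circle $|z|=\rho$:

1. $|\arg Z|<\pi$, or $|Z|\in(m_j,\ell_j)$ for some $j$.
2. $\displaystyle\operatorname{Re}(Z\overline M)+\sum_j\theta_j\Big(R_j\operatorname{Re}Z+\frac{\ell_j|\psi_j|^2}{\Lambda_j}\Big)\ge0.$

Then the method of $Z$ has rate $\rho$ on $\mathcal F(\Sigma)$.

The first term in condition 2 is the Zames–Falb term, with the exponential weighting used by Lessard et al. (2016). The sum is the contribution of the gaps.

*Proof.* **Local convergence.** The characteristic roots of the linearization at $x^*$ are the roots of $2LN+\lambda D$, where $\lambda$ ranges over the eigenvalues of $\nabla^2h(0)$. A root in $|z|\ge\rho$ would satisfy $Z=-\lambda$.

The function $\ln Z$ is analytic on $|z|\ge\rho$, including at infinity. By condition 1, its boundary values avoid the two rays $\{\ln\lambda+iy:|y|\ge\pi\}$. Each ray is connected and unbounded, so the boundary curve has winding number zero about every point on it. By the argument principle, $\ln Z$ omits both rays.

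The linearization thus has spectral radius below $\rho$. Since the iteration is $C^1$, all trajectories that start near $x^*$ converge at a rate strictly below $\rho$.

**A uniform bound.** Consider a trajectory for which $U^2=\sum_{n\ge0}\rho^{-2n}\|u^n\|^2$ is finite. Put $I=\max_{i<p}\|x^i-x^*\|$, and set $u^n=v^n=0$ for $n<0$. Write $\hat u=\sum_nu^nz^{-n}$, and let $\int$ denote the mean over $|z|=\rho$. In this step, constants in $O(\cdot)$ depend only on $\Sigma$, $\rho$, $N$, $D$ and the certificate.

Equation (2) can fail only at the indices $-p,\dots,-1$. Hence
$$\hat v=-Z\hat u+\hat r,\qquad\sup_{|z|=\rho}\|\hat r\|=O(I).$$
Since $\sum_iM_i\le1$ and $h(0)=0$, convexity gives
$$\langle v^n,(Mu)^n\rangle\ge h(u^n)-\sum_iM_ih(u^{n-i}).$$
Sum with weights $\rho^{-2n}$, and use $h(u)\ge\mu\|u\|^2/4$ and Parseval's identity:
$$\frac\mu4M(\rho^2)U^2\le-\int\operatorname{Re}(Z\overline M)\|\hat u\|^2+O(IU).\tag{3}$$

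Next apply Corollary 6 for gap $j$ to the points $(u^{n-i},v^{n-i})$, with base point $\varepsilon(u^n,v^n)$. Because $\varepsilon\psi_j(1)=\varepsilon\varphi_j(1)=0$, the vector $Y$ equals $(\psi_ju)^n$, and the sequence of errors $e$ has transform $\varphi_j\hat r$. Summing with the same weights gives
$$0\le-\int\Big(R_j\operatorname{Re}Z+\frac{\ell_j|\psi_j|^2}{\Lambda_j}\Big)\|\hat u\|^2+O(IU+I^2).\tag{4}$$
Add $\theta_j$ times (4) to (3), for every $j$. Condition 2 yields $U^2=O(IU+I^2)$, and so $U=O(I)$.

**From local to global.** Fix $f$, and consider the set of initializations in $\mathbb R^{pd}$ for which $U<\infty$. It contains a neighborhood of $(x^*,\dots,x^*)$. It is open, because each of its trajectories enters that neighborhood. It is closed, by the uniform bound and Fatou's lemma. Hence it is all of $\mathbb R^{pd}$, and $\|x^n-x^*\|\le2\rho^nU=O(\rho^nI)$. ∎

## 4. Lower Bounds

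We prove Theorem 1. Bounding a rate through an analytic map that omits the spectrum is the gain-margin argument of robust control, applied to one interval by Ugrinovskii et al. (2023). We combine it with a degree bound in the spirit of Arjevani et al. (2016), and with the sharp form of Landau's theorem (Hempel, 1979; Jenkins, 1981).

That theorem states that if $\Phi$ is analytic on the unit disc and omits $0$ and $1$, then
$$|\Phi'(0)|\le2|\Phi(0)|\big(\big|\ln|\Phi(0)|\big|+4.38\big).$$
Consequently $\ln|\Phi|$ changes at speed at most $|\ln|\Phi||+4.38$ with respect to hyperbolic length of curvature $-1$.

*Proof of Theorem 1.* For $\lambda\in\Sigma$, all roots of
$$\mathcal L_\lambda(z)=z^p-\sum_i(b_i+\lambda a_i)z^i$$
lie in $|z|\le\rho$. In particular $\sum_ia_i\ne0$. The rational function $W=\mathcal L_0/\sum_ia_iz^i$ therefore omits $\Sigma$ on $|z|>\rho$, and satisfies $W(1)=0$ and $W(\infty)=\infty$.

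Parametrize $z\in[1,\infty]$ by the time $\tau=\ln\frac{z-\rho}{z+\rho}$. This is hyperbolic arclength in $|z|>\rho$, and the total time is $\ln\frac{1+\rho}{1-\rho}$. Along this path $W$ stays on the extended real line and avoids $\Sigma$. So $-W$ passes through every positive number. We bound the time it spends in each band and each gap.

**Bands.** The function $\sqrt{(\mu_j-W)/(L_j-W)}$ maps $|z|>\rho$ into the right half-plane. By the Schwarz–Pick lemma, its logarithm changes at speed at most 1. Thus $-W$ needs time at least
$$\frac12\ln\frac{(\kappa_j+1)^2}{4\kappa_j}\ge\ln\sqrt{\kappa_j}-\ln2$$
to cross $(\mu_j,L_j)$.

**Gaps.** Write $\gamma=\gamma_j$ and $q=q_j$, and let
$$\Phi=\frac{L_j-W}{\mu_{j+1}-W}=\frac{\mathcal L_{L_j}}{\mathcal L_{\mu_{j+1}}}.$$
As $-W$ crosses $(L_j,\mu_{j+1})$, the quantity $\xi=\ln\Phi-\ln\frac2{\gamma+1}$ goes from $0$ to
$$\Xi=\ln\frac{(\gamma+1)^2}{4\gamma}\in[\ln\gamma-\ln4,\ \ln\gamma].$$

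The function $\Phi$ omits $0$ and $\infty$. Since $L_j/2$ and $2\mu_{j+1}$ belong to $\Sigma$, it also omits $1/(2\gamma-1)$ and $(2\gamma-1)/\gamma$. These two values are within a factor 4 of the initial and final values of $\Phi$, respectively. Landau's theorem gives $|d\xi/d\tau|\le6+\min\{\xi,\Xi-\xi\}$.

For $|\zeta|\le\rho$ with $\zeta\ne-\rho$, the number $\frac{\rho-\zeta}{\rho+\zeta}$ has nonnegative real part. Hence
$$\frac d{d\tau}\ln\Big|\frac{z-\zeta}{z+\rho}\Big|=\operatorname{Re}\frac{e^\tau}{e^\tau+\frac{\rho-\zeta}{\rho+\zeta}}\in[0,1].$$
For $\zeta=-\rho$ the derivative is zero. Applying this to the roots of both polynomials in $\Phi$ gives $|d\xi/d\tau|\le p$.

The crossing time is therefore at least
$$\int_0^\Xi\frac{d\xi}{\min\{p,\ \xi+6,\ \Xi-\xi+6\}}.$$
If $p\le\Xi/2$, then $q=p$, and the integral is at least $2\ln(1+p/6)+(\Xi-2p)/p$. Otherwise it is at least $2\ln(1+\Xi/12)$, while $q\le\Xi+3$ and $(\ln\gamma)/q\le4$. In both cases it is at least $\ln(q^2\gamma^{1/q})-C$.

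Adding these disjoint times gives $\ln\frac2{1-\rho}\ge\ln T_p(\Sigma)-C$. ∎

## 5. Upper Bounds

We build $Z$ so that its modulus climbs from about $\mu$ to about $L$ as $z$ moves away from 1 along the circle. It climbs slowly across the bands, where its argument must stay controlled. It climbs steeply across the gaps, where Theorem 7 allows it to wind around the origin.

### 5.1 Building Blocks

Put $s=z-1$ and $\omega=|s|$. For $0\le a\le b\le\frac12$, let
$$F_{a,b}(z)=\frac{s+a}{s+b}=1-\frac{b-a}{s+b},\qquad F_{a,b}(1)=\frac ab.$$
We use four elementary facts. The first three concern the circle $|z|=1-\eta$.

**(F1)** If $4\eta\le a\le\frac12$, then $\frac12(\omega^2+a^2)\le|s+a|^2\le\omega^2+a^2$. This follows from the identity $|s+a|^2=(1-a)\omega^2+a^2-a(1-|z|^2)$.

**(F2)** If $\eta\le a<b$, the Möbius map $F_{a,b}$ sends the circle onto the circle with diameter $[F_{a,b}(1-\eta),F_{a,b}(\eta-1)]\subset[0,1+b]$.

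**(F3)** If $4\eta\le a$, then $|\ln F_{a,b}|\le\sqrt2\,b/\omega$ and $|\ln(F_{a,b}/F_{a,b}(1))|\le\sqrt2\,\omega/a$. This follows from (F1) and $\ln F_{a,b}=-\int_a^b\frac{dy}{s+y}$.

**(F4)** The filter $1/(s+b)$ has nonnegative coefficients, and its norm is $1/(b-\eta)$ for $\eta<b$. Hence $\|F_{a,b}\|_\eta\le3$ for $\eta\le b/2$. If $\eta\le a/2$, the binomial series gives $\|F_{a,b}^{1/2}\|_\eta\le2$. It also shows that $(F_{a,b}(1)/F_{a,b})^y$ has nonnegative coefficients for $y>0$. The norm of this last filter is its value at $s=-\eta$, which is at most $e^{2y\eta/a}$.

The next lemma provides a steep climb whose norms do not grow with its degree. High-order filters with bounded coefficient sums play a similar role in the quantization schemes of Güntürk (2003). The proof is in Appendix A.2.

**Lemma 8.** For every integer $q\ge1$ and every $\Gamma\ge1$, there is a ratio in $[1,q^2\Gamma^{1/q}]$ with the following property. Whenever $0<A\le B\le\frac12$ and $B/A$ equals this ratio, there is a product $G$ of at most $q$ factors $F_{a,b}$ such that:

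1. All factors have $A\le a\le b\le B$, and one of them is $F_{A,B}$.
2. $G(1)=1/\Gamma$, and the factors satisfy $\sum b\le5B$ and $\sum1/a\le5/A$.
3. For $0<\eta\le A/4$, the norms $\|G^{1/2}\|_\eta$, $\|(G(1)/G)^{1/2}\|_\eta$ and $B^{-1}\|s(G-1)\|_\eta$ are bounded by an absolute constant.

By this lemma and (F3), on $|z|=1-\eta$ with $\eta\le A/4$,
$$\Gamma^{-1}\lesssim|G|\lesssim1,\qquad|\ln G|\le\frac{8B}\omega,\qquad\Big|\ln\frac G{G(1)}\Big|\le\frac{8\omega}A.\tag{5}$$
The two logarithmic bounds also hold for every subproduct of $G$.

Below, $K\ge10^4$ is a large constant depending only on $k$. It is chosen last, and the constants used to verify the certificates do not depend on it.

### 5.2 Two Bands

*Proof of Theorem 2.* Drop the gap index, and let $\Gamma=\ell/(K^2m)=\gamma/(4K^2)$. If $\Gamma<1$, then $\kappa\le4K^2\kappa_1\kappa_2$ and gradient descent suffices. Otherwise $\ell\ge C_0m$. Take $G$ from Lemma 8 for $q$ and $\Gamma$, with
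$$\beta=\tfrac12,\qquad\beta/B=4K\kappa_2,\qquad A/\alpha=4K\kappa_1,$$
and set
$$Z=2L\,F_{\alpha,A}\,G\,F_{B,\beta}=2L\,F_{\alpha,\beta}\,\frac G{F_{A,B}},\qquad\sigma=\frac\alpha8,\qquad\rho=1-\sigma.$$
The second expression has degree at most $p$, and we use it to define $N$ and $D$. We have $Z(1)=\mu/2$ and $1/\sigma\le256K^2\kappa_1\kappa_2q^2\gamma^{1/q}$.

Choose the certificate $M=1$, $\varepsilon=0$, $\theta=1$ and $\psi=F_{\alpha,A}G^{1/2}$. Since $2LF_{B,\beta}(1)=\ell/K$,
$$\varphi=\Big(\frac{G(1)}G\Big)^{1/2}\frac{F_{B,\beta}(1)}{F_{B,\beta}}.$$
By Lemma 8 and (F4), $\|\psi\|_{2\sigma}+\|\varphi\|_{2\sigma}\lesssim1$. Thus $\Lambda\lesssim1$, and $R\lesssim1$ on the circle $|z|=\rho$.

On this circle, put $\nu=\min\{1,\omega/A,B/\omega\}$ and $\Theta=\arg(G/F_{A,B})$. By (5), $|\Theta|\le8\min\{\omega/A,B/\omega\}$. By (F2), $\operatorname{Re}F_{\alpha,\beta}>0$. Therefore
$$\operatorname{Re}Z\ge-|Z|\min\{1,|\Theta|\}\ge-8\nu|Z|.$$
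On the other hand, (F1) gives
$$\ell|\psi|^2=K|Z|\,|F_{\alpha,A}|\,\frac{F_{B,\beta}(1)}{|F_{B,\beta}|}\gtrsim K\nu|Z|.$$
So condition 2 of Theorem 7 holds for large $K$.

If $|\Theta|<\pi/2$, then $|\arg Z|<\pi$. Otherwise $A/6\le\omega\le6B$, and (F1) gives $|Z|\asymp(\ell/K)|G|$. Then $Km\lesssim|Z|\lesssim\ell/K$ by (5). So condition 1 also holds for large $K$. ∎

### 5.3 Any Number of Bands

To obtain $\sqrt{\kappa_j}$ in place of $\kappa_j$, we cross each band with a squared factor. The multiplier $M$ absorbs the additional argument.

*Proof of Theorem 3.* First merge adjacent bands whenever $\gamma_j<4K^2$. This enlarges $\Sigma$, and increases $T_p$ by a factor of at most $(2K)^k$. We choose $K$ to work for every number of bands up to $k$. We may therefore assume
$$\Gamma_j=\frac{\ell_j}{K^2m_j}\ge1\qquad\text{for all }j<k.$$

**The method.** Put $\ell_0=K\mu/2$ and $m_k=2L/K$. For $j<k$, take $G_j$ from Lemma 8 for $q_j$ and $\Gamma_j$, with endpoints $A_j,B_j$. Put $G_k=1$. All scales are fixed by
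$$\beta_k=\tfrac12,\qquad\Big(\frac{\beta_j}{\alpha_j}\Big)^2=\frac{K^2m_j}{\ell_{j-1}},\qquad A_j=K\beta_j,\qquad\alpha_{j+1}=KB_j.$$
Note that $2\le\beta_j/\alpha_j\le2K\sqrt{\kappa_j}$. Define
$$F_j=F_{\alpha_j,\beta_j},\qquad H_j=F_j^2G_j,\qquad Z=2L\prod_{j=1}^kH_j,\qquad\sigma=\frac{\alpha_1}8,\qquad\rho=1-\sigma.$$
For $0\le j<k$, we have
$$2L\prod_{i>j}H_i(1)=\ell_j/K.\tag{6}$$
In particular $Z(1)=\mu/2$. The degree of $Z$ is at most $2k+\sum_jq_j$, and $1/\sigma\le16(2K^3)^kT_p(\Sigma)$.

**The multiplier.** Let $M=\prod_jF_j$ and $\pi_j=\prod_{i>j}\alpha_i/\beta_i$. Partial fractions give
$$M=1-\sum_j\frac{r_j\beta_j}{s+\beta_j},\qquad r_j=\Big(1-\frac{\alpha_j}{\beta_j}\Big)\prod_{i\ne j}\frac{\alpha_i-\beta_j}{\beta_i-\beta_j}\ge2^{-k}\pi_j.$$
For the inequality, factors with $i<j$ are at least 1, and factors with $i>j$ are at least $\alpha_i/(2\beta_i)$. So the coefficients of $M$ have the required signs. The product formula gives $M(\rho),M(\rho^2)\gtrsim\pi_0$.

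We can also write
$$M=M(\rho)+\sum_j\frac{r_j\beta_j}{\beta_j-\sigma}F_{\sigma,\beta_j}.$$
On $|z|=\rho$, (F2) gives
$$\operatorname{Re}F_{\sigma,\beta_j}\ge\tfrac23|F_{\sigma,\beta_j}|^2\ge\tfrac23\Big(\frac{\omega-\sigma}{\omega+\beta_j}\Big)^2.$$
Since $\pi_j/\pi_0\le\beta_j/\alpha_1$, we have $\pi_j\sigma^2/\beta_j^2\le\pi_0$. It follows that
$$\operatorname{Re}M\gtrsim\pi_0+\sum_{j=1}^k\pi_j\min\{1,\omega^2/\beta_j^2\}.\tag{7}$$

**The gap filters.** Take $\varepsilon=1$ and
$$\psi_j=F_{0,\beta_j}F_j^2G_j^{1/2}\prod_{i<j}H_i.$$
Then $\psi_j(1)=0$, and (6) gives
$$\varphi_j=F_{0,\beta_j}\Big(\frac{G_j(1)}{G_j}\Big)^{1/2}\prod_{i>j}\frac{H_i(1)}{H_i}.$$
By Lemma 8 and (F4), $\|\varphi_j\|_{\beta_j/2}\lesssim1$.

To estimate $\psi_j$, expand
$$\prod_{i<j}H_i=1+\sum_{i<j}(H_i-1)\prod_{i<l<j}H_l.$$
This writes $\psi_j=\sum_{i\le j}\psi_j^{(i)}$, where $\psi_j^{(j)}$ comes from the term 1. We claim that
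$$\|\psi_j^{(i)}\|_{\beta_i/2}\lesssim\pi_i/\pi_j.\tag{8}$$
For $i=j$, all factors have bounded norm. For $i<j$, the term consists of factors of bounded norm multiplied by
$$(H_i-1)F_{i+1}\cdots F_j=(s+\alpha_{i+1})(H_i-1)\cdot\prod_{l=i+1}^{j-1}\frac{s+\alpha_{l+1}}{s+\beta_l}\cdot\frac1{s+\beta_j}.$$
The identity $H_i-1=F_i^2(G_i-1)+(F_i+1)(F_i-1)$ shows that $\|s(H_i-1)\|_{\beta_i/2}\lesssim B_i$. So the first factor above has norm $\lesssim\alpha_{i+1}$. The middle factors have norms at most $3\alpha_{l+1}/\beta_l$, and the last has norm at most $2/\beta_j$. Multiplying these bounds proves (8).

On $|z|=\rho$, since $2\sigma\le\beta_i/8$,
$$|z^{-n}-1|^2\le\rho^{-2n}\min\{4,n^2\omega^2\}\lesssim(1-\beta_i/2)^{-n}\min\{1,\omega^2/\beta_i^2\}.$$
Combining this with (7), (8) and the bound on $\varphi_j$ gives
$$\Lambda_j\lesssim1,\qquad\pi_jR_j\lesssim\sum_{i\le j}\pi_i\min\{1,\omega^2/\beta_i^2\}\lesssim\operatorname{Re}M.$$
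Hence we can choose $\theta_j=c\pi_j$, with $c\le1$ independent of $K$, so that
$$\sum_j\theta_jR_j\le\tfrac12\operatorname{Re}M.\tag{9}$$

We now check the conditions of Theorem 7 on two kinds of arcs.

**Gap arcs.** Suppose $\beta_j\le\omega\le\alpha_{j+1}$ for some $j<k$. By (F1) and (5), $|H_i|\asymp1$ for $i<j$, and $|H_i|\asymp H_i(1)$ for $i>j$. Also $|F_j|\asymp|F_{0,\beta_j}|\asymp1$. With (6), this gives
$$|M|\asymp\pi_j,\qquad|Z|\asymp\frac{\ell_j}K|G_j|,\qquad\ell_j|\psi_j|^2\asymp K|Z|.$$
By (5), $Km_j\lesssim|Z|\lesssim\ell_j/K$, so condition 1 holds for large $K$. By (9), the left side of condition 2 is at least $(cK-C)\pi_j|Z|$, which is nonnegative for large $K$.

**Band arcs.** Since $\sigma\le\omega\le2$, every remaining point satisfies $\alpha_j/8\le\omega\le4\beta_j$ for some $j$. There $|M|\asymp\pi_j\omega/\beta_j$. The terms with indices $j-1$ and $j$ in (7) give
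$$\cos(\arg M)\gtrsim\frac{\alpha_j}\omega+\frac\omega{\beta_j}.$$
Here $|\arg M|<\pi/2$, because $\operatorname{Re}M>0$ on the circle and hence outside it.

Let $\Theta=\sum_i\arg G_i$. By (5), for large $K$,
$$|\Theta|\le\frac{8k}K\Big(\frac{\alpha_j}\omega+\frac\omega{\beta_j}\Big)\le\tfrac12\cos(\arg M).$$
Thus $|\arg Z|=|2\arg M+\Theta|<\pi$, which is condition 1. Moreover,
$$\operatorname{Re}(Z\overline M)=|Z||M|\cos(\arg M+\Theta)\ge\tfrac12|Z|\operatorname{Re}M.$$
Together with (9), this gives condition 2. ∎

### 5.4 Scope of the Results

**The prefactor.** Scale so that $\mu=1$, and let $p'$ be the memory of either construction. On the circle $|D|\ge(7\sigma)^{p'}$, and the absolute coefficients of $N$ and of $D$ sum to at most $2^{p'}$. Hence $\|\hat r\|\lesssim\kappa\sigma^{-p'}I$ in the proof of Theorem 7. Also $M(\rho^2)\gtrsim\kappa^{-1/2}$, while $|M|$, $\theta_j$, $R_j$ and $|\varphi_j|$ are bounded. So $C_*\lesssim\kappa^{3/2}(1-\rho)^{-p'}$. For a fixed number of bands with bounded $\kappa_j$, the whole iteration count can therefore be made polylogarithmic in $\kappa$.

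**Continuity of the Hessian.** It would not suffice to require the spectral condition almost everywhere. On the line, for any $\lambda\in[\mu,L]$, the map $x\mapsto\lambda x$ is a uniform limit of piecewise linear maps with slopes in $\{\mu,L\}$. A uniform rate passes to this limit, and Theorem 1 with one band then forces $1-\rho\lesssim\kappa^{-1/2}$.

**Limitations.** The methods need the band endpoints, and our constants are too large for practical use. We do not analyze the particular three-step scheme of Arjevani et al. (2016). At a prescribed memory, we obtain matching bounds for two bands of bounded relative width. For wide bands or more bands, Theorem 3 uses more memory than the corresponding lower bound, and we leave the exact tradeoff open.

## Appendix A. Proofs

### A.1 Proof of Lemma 5

The case $E=0$ is trivial. Otherwise put $\delta=\sqrt{m/\ell}\le10^{-4}$ and $r=\sqrt{E/m}$, and replace $h$ by $h(r\,\cdot)/(tr^2)$. After rescaling the vectors, the gap is $(\delta,1/\delta)$ and the hypothesis reads
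$$h(X),\ h(X+Y),\ h^*(V),\ h^*(V+Y)\le\delta.$$
It suffices to prove $\|Y\|\le1152\,\delta$, since $1152^2\le C_0$.

Every $w\in\mathbb R^d$ has a unique decomposition $w=P(w)+Q(w)$ in which $(P(w),Q(w))$ is a graph point. Here $P$ is the proximal map of $h$. Monotonicity gives
$$\|\Delta P\|^2+\|\Delta Q\|^2\le\|\Delta w\|^2.$$
By convexity and Lemma 4, any two graph points satisfy
$$h(u')-h(u)-\langle v,u'-u\rangle\le\langle\Delta u,\Delta v\rangle\le\delta\big(\|\Delta u\|^2+\|\Delta v\|^2\big).\tag{10}$$
Comparing with the origin also gives
$$h(P(w))+h^*(Q(w))=\langle P(w),Q(w)\rangle\le\delta\|w\|^2.\tag{11}$$
Replacing $h$ by $h^*$ preserves all assumptions and exchanges $P$ with $Q$.

**Step 1: a nearby gradient has small inner product with a chord.** Suppose $h(X),h(X')\le\delta$. Let $(u',v')$ be a graph point with $\|u'-X\|\le3$, $\|v'\|\le2$ and $h(u')\le4\delta$. We claim that
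$$\langle v',X'-X\rangle\le30\delta.\tag{12}$$

Let $u^\circ$ minimize $h+\|\cdot-X\|^2/(2\delta)$, and let $v^\circ=(X-u^\circ)/\delta$ be its gradient. Comparison with the value at $X$ gives $\|u^\circ-X\|\le\sqrt2\,\delta$ and $\|v^\circ\|\le\sqrt2$. Convexity, (10) and Cauchy–Schwarz give, respectively,
$$\begin{aligned}
\langle v',X'-u'\rangle&\le\delta,\\
\langle v',u'-u^\circ\rangle&\le4\delta+\delta\big((3+\sqrt2\,\delta)^2+(2+\sqrt2)^2\big),\\
\langle v',u^\circ-X\rangle&\le2\sqrt2\,\delta.
\end{aligned}$$
Their sum is at most $30\delta$.

**Step 2: chords can be stretched.** Suppose $h(X),h(X+\vartheta y)\le\delta$, where $\|y\|=1$ and $0<\vartheta\le1$. We claim there are $u,w$ such that
$$\|u-X\|\le\sqrt2,\qquad\|w\|\le1,\qquad h(u),h(u+w)\le4\delta,\qquad\|w-y\|^2\le\frac{32\delta}\vartheta.\tag{13}$$

Let $u$ minimize $h+\frac\delta2\|\cdot-X\|^2$, with gradient $v=\delta(X-u)$. Then $h(u)\le\delta$, $\|u-X\|\le\sqrt2$ and $\|v\|\le\sqrt2\,\delta$. Take the graph point $(u',v')$ with $u'+v'=u+v+y$. Put $w=u'-u$ and $e=v'-v=y-w$.

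Then $\|w\|^2+\|e\|^2\le1$, and (10) gives $h(u')\le(2+\sqrt2)\delta$. So (12) applies to $(u',v')$. Since $\langle e,w\rangle\ge0$,
$$\vartheta\|e\|^2\le\vartheta\langle e,y\rangle=\langle v',\vartheta y\rangle-\vartheta\langle v,y\rangle\le32\delta.$$
This proves (13).

**Step 3: a chord has a small $Q$-part, wherever it lies.** Call $(u,w)$ *bad* if
$$\|w\|\le1,\qquad h(u),h(u+w)\le4\delta,\qquad\|Q(w)\|\ge\tfrac13.$$
We show that no bad pair exists. The plan is to move such a pair towards the origin by convexity, restoring its length each time with Step 2.

Given a bad pair, put
$$X_1=\frac{u+P(w)}5,\qquad X_1'=\frac{u+w}5=X_1+\frac{Q(w)}5.$$
By convexity and (11), $h(X_1),h(X_1')\le\delta$. Apply Step 2 with $y=Q(w)/\|Q(w)\|$ and $\vartheta=\|Q(w)\|/5\ge1/15$. It gives a pair $(u_1,w_1)$ with
$$\|u_1\|\le\frac{\|u\|+1}5+\sqrt2,\qquad\|w_1-y\|^2\le480\delta.$$
The Fenchel–Young inequality and (11) give $\langle P(w_1),Q(w)\rangle\le2\delta$. Hence
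$$\|Q(w_1)\|\ge\langle w_1,y\rangle-\langle P(w_1),y\rangle\ge1-\sqrt{480\delta}-6\delta\ge\tfrac13.$$
So $(u_1,w_1)$ is bad as well.

Repeating this finitely many times produces a bad pair with $\|u\|\le3$. For that pair $\|X_1\|\le1$, so (12) applies to the chord $X_1,X_1'$ and the graph point $(P(w),Q(w))$. It gives
$$\frac1{45}\le\frac{\|Q(w)\|^2}5\le30\delta,$$
which contradicts $\delta\le10^{-4}$.

**Step 4: conclusion.** Suppose $Y\ne0$. Put $y=Y/\|Y\|$ and $\vartheta=\min\{1,\|Y\|\}$. By convexity, Step 2 applies to $X$ and $X+\vartheta y$. The resulting pair is not bad, and $Q$ is 1-Lipschitz. Therefore
$$\|Q(y)\|<\tfrac13+\sqrt{32\delta/\vartheta}.$$
The same argument for $h^*$ gives the same bound for $\|P(y)\|$. Since $1\le\|P(y)\|+\|Q(y)\|$, we obtain $\vartheta<1152\,\delta<1$. Thus $\|Y\|=\vartheta<1152\,\delta$. ∎

### A.2 Proof of Lemma 8

Choose $G$ as follows.

| Case | $G$ | $B/A$ |
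|---|---|---|
| $q\le5$ | $F_{A,B}^q$ | $\Gamma^{1/q}$ |
| $q\ge6$, $\Gamma\le q^8$ | $F_{A,B}^4$ | $\Gamma^{1/4}$ |
| $q\ge6$, $\Gamma>q^8$ | $F_{A,B}^4\,F_{qA,\,B/q}^{\,q-4}$ | $q^2(\Gamma/q^8)^{1/q}$ |

The bound on $B/A$ and properties 1 and 2 follow by substitution. By (F4), $\|(G(1)/G)^{1/2}\|_\eta\le e^{5\eta/A}$. In the first two cases, (F4) also bounds $\|G^{1/2}\|_\eta$ and the norms of all partial products of $G$.

In the third case, put $a=qA$ and $b=B/q$. For real $y\in[1,q]$, consider $\Psi=F_{A,B}^2F_{a,b}^y$. On $|z|=1-\eta$, (F2) gives $|F_{A,B}|\le3/2$ and $|F_{a,b}|\le1+b$, where $(1+b)^q\le\sqrt e$. Since $F_{a,b}'=(b-a)/(s+b)^2$, (F1) yields
$$|\Psi'|\lesssim\frac B{\omega^2+B^2}+\frac{\omega^2+A^2}{\omega^2+B^2}\cdot\frac{qb}{\omega^2+b^2}\lesssim\frac B{\omega^2+B^2}.$$
The last step uses $A\le b$ and $qb=B$. Because $\omega\gtrsim|\arg z|$, the integral of $|\Psi'|$ over the circle is bounded.

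Hardy's inequality states that if $g(\zeta)=\sum_ig_i\zeta^i$ is analytic on the closed unit disc, then
$$\sum_{i\ge1}|g_i|\le\frac12\int_{|\zeta|=1}|g'(\zeta)|\,|d\zeta|.$$
Applied with $\zeta=(1-\eta)/z$, it gives $\|\Psi\|_\eta\lesssim1$. Taking $y=(q-4)/2$ bounds $\|G^{1/2}\|_\eta$. Integer values of $y$, together with (F4), bound all partial products of $G$, provided the factors $F_{A,B}$ are listed first.

Finally, in all three cases, list the factors in that order as $F_{a_i,b_i}$. Telescoping gives
$$s(G-1)=-\sum_i(b_i-a_i)\,F_{0,b_i}\prod_{l<i}F_{a_l,b_l}.$$
Therefore $\|s(G-1)\|_\eta\lesssim\sum_ib_i\le5B$. ∎
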